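\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheoremstyle{citing}{}{}{\itshape}{}{\bfseries}{.}{.5em}{\thmnote{#3}}
\theoremstyle{citing}
\newtheorem*{custom}{}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\BC}{\hat{\mathcal B}_\infty}
\newcommand{\sT}{\mathcal T}
\newcommand{\sH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}

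\begin{document}
\title{Sharp Type Conditions in the Central Limit Theorem for Barcodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kali\v{s}nik, Lehn, and Limic proved a central limit theorem for images of random barcodes in separable Banach spaces of type $2$. We determine how much type is needed if the theorem is to hold for all maps that are Lipschitz for the bottleneck distance. For clouds of $n$ points in a bounded region of $\R^d$ the critical type is $p=2D/(D+2)$, where $D$ is the dimension of the set of their degree $k$ \v{C}ech barcodes. Any larger type suffices. For $D\geq 2$, every space that lacks type $p$ admits a counterexample with independent uniform points, and the theorem holds in $L_p$ but fails in another space of type $p$. We show that $D=n-1$ for $k=0$, and that $D=nd-d(d+1)/2$ for $1\leq k\leq d-1$ and large $n$. For random compact subsets of a cube, the type $2$ constant for $m$ vectors may grow like a power of $\log m$, and we find the critical power. For random subsets of compact sets in Hilbert space, type $2$ is necessary.
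\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Persistent homology describes a point cloud by a barcode in each homological degree. Barcodes cannot be added, so one usually sends them to a Banach space before doing statistics. Bubenik \cite{Bub15} did this with persistence landscapes and obtained a law of large numbers (LLN) and a central limit theorem (CLT), the latter in $L_p$ for $2\leq p<\infty$.

Kali\v{s}nik, Lehn, and Limic \cite{KLL19} turned this into a general framework. Its objects are the completion $\BC$ of the space of barcodes for the bottleneck distance, the barcode $\beta_k(K)\in\BC$ of a compact set $K$, and an arbitrary Lipschitz map
\[
T:\BC\longrightarrow V
\]
to a Banach space. If $V$ is separable and of type $2$, and $K$ is a random compact subset of a fixed compact set, then independent copies of $T(\beta_k(K))$ obey the CLT \cite[Theorems 4.2 and 4.3]{KLL19}. The main application is to clouds with a fixed number $n$ of points in $\R^d$ \cite[Corollary 4.4]{KLL19}.

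The hypothesis on $V$ excludes $\ell_p$ and $L_p$ for $p<2$. In particular it excludes $\ell_1$, the target of the embedding constructed in \cite[Section 7]{KLL19}. On the other hand, the proof uses only the continuity of $T$ and nothing about the geometry of barcodes. So there could be room for improvement.

\begin{center}
\emph{How much type does the central limit theorem for barcodes need?}
\end{center}

Let us call a separable Banach space $V$ \emph{$(n,d,k)$-admissible} if $T(\beta_k(P))$ satisfies the CLT for every Lipschitz map $T:\BC\to V$ and every random $n$-tuple $P$ of points in a bounded subset of $\R^d$. Let $D(n,d,k)$ be the Hausdorff dimension, for the bottleneck distance, of the set of degree $k$ barcodes of $n$-point clouds in $\R^d$. It is an integer, and it vanishes only if all these barcodes are empty. Our main result is the following.

\begin{custom}[Theorem \ref{thm main}]
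Suppose that $D=D(n,d,k)\geq1$, and put $p_D=2D/(D+2)$.
\begin{enumerate}
\item A separable space of type $p>p_D$ is $(n,d,k)$-admissible.
\item If $D\geq2$, every $(n,d,k)$-admissible space has type $p_D$.
\item For $1\leq p<\infty$, the spaces $\ell_p$ and $L_p[0,1]$ are $(n,d,k)$-admissible if and only if $p\geq p_D$.
\item If $D\geq2$, some separable space of type $p_D$ is not $(n,d,k)$-admissible.
\end{enumerate}
In all counterexamples, $P$ consists of $n$ independent uniform points of $[0,1]^d$.
\end{custom}

Below the threshold even the normalization of the CLT breaks down. In spaces of type $p<p_D$, the worst case error of the mean of $N$ copies has the exact order $N^{1/p-1-1/D}$, see Theorem \ref{thm rate}.

To make the threshold explicit one has to compute $D$. It turns out that, in positive degree, one barcode can have as many free parameters as the cloud has modulo isometries.

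\begin{custom}[Theorem \ref{thm dimension}]
We have $D(n,d,0)=n-1$. For $1\leq k\leq d-1$ and $n\geq n_0(d)$,
\[
D(n,d,k)=nd-\binom{d+1}2 .
\]
In the plane one may take $n_0=6$.
\end{custom}

Consider degree $0$, for example. With two points the CLT holds in every separable Banach space. With three points it holds in $\ell_1$, but not in every space. With four points it holds for all Lipschitz maps to $\ell_p$ exactly when $p\geq 6/5$. For any fixed $k\leq d-1$, a separable space is admissible for all $n$ if and only if it has type $p$ for every $p<2$.

Random compact sets require more. Let
\[
t_V(m)=\sup\Big\{\E\Big\lVert\sum_{i=1}^m\eps_iv_i\Big\rVert \;:\; \sum_{i=1}^m\norm{v_i}^2\leq1\Big\},
\]
where the $\eps_i$ are independent uniform signs. The space $V$ has type $2$ if and only if $t_V$ is bounded.

\begin{custom}[Theorems \ref{thm hilbert} and \ref{thm compact}]
Let $V$ be a separable Banach space.
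\begin{itemize}
\item If $V$ does not have type $2$, then for each $k$ the CLT fails for some Lipschitz $T$ and some random finite subset of a compact set in $\ell_2$.
\item Put $\gamma_*=1+1/d$ if $k=0$, and $\gamma_*=1/2+1/d$ if $1\leq k\leq d-1$. If $t_V(m)=O((\log m)^\gamma)$ for some $\gamma<\gamma_*$, then the CLT holds for all Lipschitz $T$ and all random compact subsets of $[0,1]^d$. Conversely, this conclusion implies $t_V(m)=O((\log m)^{\gamma_*})$.
\end{itemize}
\end{custom}

Thus the hypothesis of \cite{KLL19} is optimal for general metric spaces, and it can be weakened in every Euclidean dimension.

\subsection*{Related work}
For particular maps the CLT is known in spaces without type $2$. Chazal et al.\ \cite{CFLRW15} treat landscapes and silhouettes in the supremum norm. Recent work on inference from vectorized barcodes, such as \cite{BMMV26}, uses Hilbert spaces. We know of no earlier necessary condition on $V$ in the framework of \cite{KLL19}. Limit theorems in which the cloud itself grows, such as \cite{Tad26}, concern a different regime.

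Type $2$ characterizes the spaces in which all square integrable random vectors satisfy the CLT \cite{HJP76}. Away from the critical exponent we adapt classical arguments, compare \cite{Dud69,Zin77} and \cite[Chapter 10]{LT91}. For Lipschitz images of a cube in unrestricted Banach spaces, the cases $D=1$ and $D=2$ correspond to results of Gin\'e and Zinn \cite{GZ86} and of Ajtai, Koml\'os, and Tusn\'ady \cite{AKT84}. The closest analytic result is due to Kalton, van Neerven, Veraar, and Weis \cite{KNVW08}. They show that $V$ has type $p$ if and only if all functions in the Besov space $B^{D/p-D/2}_{p,p}(\R^D;V)$ can be integrated against white noise. This explains the value of $p_D$. It does not decide the critical case, since Lipschitz functions need not lie locally in $B^1_{p,p}$. Our positive result at $p_D$ uses a Sobolev inequality coordinate by coordinate, an idea found in Kislyakov \cite{Kis75}. To allow arbitrary laws we use maximal function weights, as in \cite{PR19}, together with the methods of Hedberg \cite{Hed72} and Maz'ya \cite{Maz11}.

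The differential of the barcode map was studied in \cite{GHO16}. Beers et al.\ \cite{BHLLT24} relate the fibers of the barcode map, with all degrees taken together, to the rigidity of systems of circumradii. We use the same viewpoint, but must achieve rigidity with the bars of one prescribed degree. The configuration in Lemma \ref{lem join} is modelled on the linked circles of Edelsbrunner and Pach \cite{EP23}. To our knowledge, the dimension formula in positive degree, parts (3) and (4) of the main theorem, and the resulting thresholds for barcodes are new, apart from the two cases just credited.

\subsection*{Outline of the article}
Section \ref{sec cubes} reduces the problem for point clouds to Lipschitz maps on a cube of dimension $D$, and Section \ref{sec dimension} computes $D$. Section \ref{sec away} treats all types other than $p_D$. The critical type is the subject of Section \ref{sec critical}. Section \ref{sec compact} deals with compact sets, and Section \ref{sec discussion} lists what remains open.

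\subsection*{Notation and Conventions}
As in \cite{KLL19}, barcodes come from the reduced homology, over a field, of the \v{C}ech filtration. The map $\beta_k$ is $1$-Lipschitz from the Hausdorff distance to the bottleneck distance $d_\infty$, and it is extended from finite to compact sets by continuity.

Banach spaces are separable, and real unless stated otherwise. The space $V$ has type $p\in[1,2]$ if $\E\norm{\sum\eps_iv_i}\leq C(\sum\norm{v_i}^p)^{1/p}$ for all finite families. By Kahane's inequality any other moment may be used on the left. Every space has type $1$, and the best type of $\ell_p$ and $L_p[0,1]$ is $\min(p,2)$. For a bounded random vector $Y$, let $S_N(Y)$ be the mean of $N$ independent copies of $Y-\E Y$. We say that $Y$ \emph{satisfies the CLT} if $\sqrt N S_N(Y)$ converges in law. The limit is then Gaussian with the covariance of $Y$.

We write $Q=[0,1]^D$. A dyadic cube $I\subset Q$ has volume $|I|$ and side $\ell(I)$. The letters $c,C$ denote positive constants that may change from line to line.

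\section{From point clouds to cubes}\label{sec cubes}

\subsection{Radii and bars}
For a finite set $S\subset\R^d$ let $\rho(S)$ be the radius of the smallest ball containing $S$, with $\rho(\emptyset)=-\infty$. This is the time at which $S$ enters the \v{C}ech filtration. The center of that ball is a convex combination of the points of $S$ on its boundary. It follows that
\begin{equation}\label{eq variance}
\rho(S)^2=\max_\nu\Var(\nu),\qquad \Var(\nu)=\int|x|^2d\nu-\Big|\int x\,d\nu\Big|^2,
\end{equation}
where $\nu$ ranges over the probability measures on $S$.

If $S=\{x_i\}$ is affinely independent, let $z=\sum\lambda_ix_i$, with $\sum\lambda_i=1$, be its circumcenter, and let $r(S)$ be its circumradius. Then $r(S)^2$ is a rational function of the points. It is the maximum of $\sum_{i<j}\nu_i\nu_j|x_i-x_j|^2$ over real weights with sum $1$, attained only at $\nu=\lambda$. Hence
\begin{equation}\label{eq row}
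d\,r(S)^2=\sum_{i<j}\lambda_i\lambda_j\,d|x_i-x_j|^2=2\sum_i\lambda_i\langle x_i-z,dx_i\rangle .
\end{equation}

\begin{definition}
A nonempty subset $S$ of a cloud $P$ is \textbf{critical} if deleting any point of $S$ strictly decreases $\rho(S)$, and adding any other point of $P$ strictly increases it. Critical sets $S\subset S'$ with $|S'|=|S|+1$ form an \textbf{apparent pair} if $\rho(S)$ is strictly larger than the value of $\rho$ on every other facet of $S'$, and $\rho(S')$ is strictly smaller than its value on every other cofacet of $S$.
\end{definition}

Both conditions are open in the positions of the points. By Carath\'eodory's theorem, $S$ is critical exactly when it is affinely independent, all $\lambda_i$ are positive, and the closed ball of radius $r(S)$ around $z$ contains no other point of $P$. In that case $\rho(S)=r(S)$. Apparent pairs are persistence pairs \cite[Lemma 3.3]{Bau21}. So an apparent pair with $|S|=k+1$ contributes the bar $[r(S),r(S'))$ to $\beta_k(P)$.

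\subsection{Coordinates for barcodes}
Fix $n,d,k$ and label the points by $1,\dots,n$. We call a nonempty open set $U\subset(\R^d)^n$ a \emph{chart} if the functions $\rho(S)$, $\emptyset\neq S\subset\{1,\dots,n\}$, are smooth on $U$, and each difference of two of them has constant sign ($+$, $0$, or $-$). These functions are semialgebraic, so finitely many semialgebraic charts have a dense union. On a chart the pairing of simplices can be chosen constant. The endpoints of the degree $k$ bars of positive length then form a smooth map $b_U$ from $U$ to a Euclidean space.

\begin{proposition}\label{prop cube}
Let $D$ be the largest rank of $db_U$, over all charts $U$ and all their points, and suppose that $D\geq1$.
\begin{enumerate}
\item For every bounded $W\subset\R^d$ there is a Lipschitz map $\Phi:Q\to\BC$ whose image contains $\beta_k(P)$ for all $P\in W^n$.
\item There is a Lipschitz map $\Psi:\BC\to Q$ such that, for $P$ uniform in $([0,1]^d)^n$, the law of $\Psi(\beta_k(P))$ dominates a positive multiple of Lebesgue measure on $Q$.
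\end{enumerate}
In particular $D=D(n,d,k)$.
\end{proposition}

\begin{proof}
For (1) we may assume that $W$ is an open ball. For each of our finitely many semialgebraic charts, $b_U(U\cap W^n)$ is a bounded semialgebraic set of dimension at most $D$. By the Yomdin--Gromov lemma \cite{Bur08}, such a set is a finite union of images of open cubes of dimension at most $D$ under $C^1$ maps with bounded derivative. So it is covered by finitely many Lipschitz images of closed $D$-cubes. Place these cubes disjointly in $Q$, after rescaling. Describe bars by birth and length, and pad all lists with zeros to a common length. Extend each coordinate to a Lipschitz function on $Q$ and take its positive part. This defines $\Phi$. Its image is compact and contains $\beta_k(P)$ for a dense set of $P\in W^n$, hence for all.

For (2), note that charts can be translated and rescaled. So the rank $D$ is attained at an interior point of $([0,1]^d)^n$. On a chart, two listed bars are either always equal or always different. On a small ball $U'$ around our point, an optimal matching must therefore pair each bar with itself or with an identical copy. Hence
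\[
d_\infty(\beta_k(P),\beta_k(P'))=\norm{b_U(P)-b_U(P')}_\infty\qquad(P,P'\in U').
\]
After shrinking $U'$, some $D$ coordinates of $b_U$ form a submersion on it. They are $1$-Lipschitz functions on $\beta_k(U')$, and we extend them to Lipschitz functions on $\BC$. The image of Lebesgue measure under a submersion dominates a multiple of Lebesgue measure on some small cube. Rescale this cube to $Q$ and compose with the nearest point projection to $Q$.

The last assertion follows because Lipschitz maps do not increase Hausdorff dimension.
\end{proof}

If the largest rank is $0$, then rescaling shows that all barcodes are empty. The next lemma allows us to compute a rank at a configuration whose own barcode is irrelevant.

\begin{lemma}\label{lem rank}
Let $\sH$ be a family of subsets of $\{1,\dots,n\}$. Suppose that on a nonempty open set of clouds every $S\in\sH$ is critical and $r(S)$ is an endpoint of a degree $k$ bar. Let $P^*\in(\R^d)^n$ be arbitrary. Then $D(n,d,k)$ is at least the rank at $P^*$ of the differentials $d\,r(S)^2$, taken over those $S\in\sH$ that are affinely independent in $P^*$.
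\end{lemma}

\begin{proof}
The open set meets a chart $U$, and on the intersection the functions $r(S)$ are among the coordinates of $b_U$. Their squares are rational. So their rank is at least the stated one on a dense open set of clouds.
\end{proof}

\section{Counting the parameters of a barcode}\label{sec dimension}

\begin{theorem}\label{thm dimension}
We have $D(n,d,0)=n-1$. For every $d\geq2$ there is $n_0(d)$, with $n_0(2)=6$, such that $D(n,d,k)=nd-\binom{d+1}2$ whenever $1\leq k\leq d-1$ and $n\geq n_0(d)$.
\end{theorem}

In degree $0$ the $n-1$ bars start at $0$ and end at half the edge lengths of a minimal spanning tree. The lengths of the edges of a tree vary independently, which proves the first claim. For $n>d$, the upper bound in the second claim follows from invariance under isometries. For the lower bound we need a family $\sH$ as in Lemma \ref{lem rank}, and a placement $P^*$ at which only infinitesimal isometries preserve its radii to first order. The plane shows the idea, and it also has to be treated separately.

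\begin{proof}[Proof for $d=2$, $k=1$]
Take a regular pentagon of circumradius $1$ together with its center. Up to time $0.9$ the \v{C}ech complex acquires five spokes, then five rim edges, then five acute triangles, and nothing else. The same holds for nearby clouds. So the rim edges and the triangles are critical and give endpoints in degree $1$. Suppose an infinitesimal motion of the regular configuration preserves their radii. By \eqref{eq row}, the derivatives $s_i$ of the squared lengths of the spokes satisfy $s_i+s_{i+1}=0$. As $5$ is odd, all $s_i$ vanish. All edges of a triangulated disc are thus preserved, and the rank is $9=2\cdot6-3$.

To add a point, start from a cloud in general position in our open set at which the rank is $2n-3$. Let $ab$ be an edge of its convex hull. Put $y$ outside the hull, at a large distance $H$ from the line $ab$, near the perpendicular bisector and slightly closer to $b$. The old bars die before $y$ is joined to anything, so they do not change. The triangle $aby$ is acute and has radius $H/2+O(1/H)$, while $\rho(\{a,y,x\})\geq H/2+c$ for every other point $x$. Hence $\{a,y\}\subset\{a,b,y\}$ is an apparent pair. By \eqref{eq row} its two radii have independent gradients in $y$. The rank therefore grows by $2$.
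\end{proof}

In higher dimensions we produce many apparent pairs at once by placing a short arc opposite to a small cloud.

\begin{lemma}\label{lem join}
Let $A\subset\R^e$ be finite, let $\sT$ be a family of critical subsets of $A$, and let $L\geq1$. There is a cloud in $\R^{e+2}$, labelled by $A\sqcup\{y_0,\dots,y_L\}$, in which
\[
\tau\cup\{y_j\}\ \subset\ \tau\cup\{y_{j-1},y_j\}
\]
is an apparent pair of critical sets for all $\tau\in\sT$ and $1\leq j\leq L$.
\end{lemma}

\begin{proof}
Move $a\in A$ to the point $\hat a=(\eps a,\sqrt{1-\eps^2|a|^2},0)$ of the unit sphere. After translation and rescaling, $\hat A$ tends to $A$ as $\eps\to0$. So $\hat\tau$ is critical in $\hat A$ for small $\eps$. Its circumcenter $w$ is the projection of the origin to $\aff\hat\tau$. We have $\langle\hat a,w\rangle=|w|^2$ for $a\in\tau$, and criticality gives $\langle\hat a,w\rangle<|w|^2$ for $a\notin\tau$. Therefore $\hat\tau\cup\{0\}$ has circumcenter $z=w/(2|w|^2)$, and its ball contains no other point of $\hat A$. The barycentric weight of the origin is $\lambda=1-1/(2|w|^2)$. Both $\lambda$ and the coordinate $z_{e+1}$ tend to $1/2$. So $\hat\tau\cup\{0\}$ is critical in $\hat A\cup\{0\}$ for small $\eps$.

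Now replace the origin by the points
\[
y_j=(0,\delta^2h_j,\delta j),\qquad h_j=\frac{j^2}2-\frac j4 .
\]
Let $\emptyset\neq J\subset\{0,\dots,L\}$, and write $y_J=\{y_j:j\in J\}$. Consider probability weights $\nu_a,\nu_j$ on $\hat\tau\cup y_J$, and put $m=\sum\nu_a\hat a$. Their variance equals its value at $\delta=0$ plus
\[
\delta^2\Big[\sum_j\nu_j(j^2-2m_{e+1}h_j)-\Big(\sum_j\nu_jj\Big)^2\Big]+O(\delta^4).
\]
At $\delta=0$ the maximizers are the weights with $m=z$ and $\sum\nu_j=\lambda$. By \eqref{eq variance} and compactness, the quotient
\[
\frac{\rho(\hat\tau\cup y_J)^2-\rho(\hat\tau\cup\{0\})^2}{\delta^2}
\]
tends, as $\delta\to0$, to the maximum of the bracket over these maximizers. As $\eps\to0$ that maximum tends to $\kappa(J)/4$, where $\kappa(J)$ is the largest value of $\Var X+\frac12\E X$ over random variables $X$ with values in $J$. We have $\kappa(\{i\})=i/2$. If $i=\min J<\max J=i'$, the optimal $X$ takes only the values $i,i'$, and
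\[
\kappa(J)=\frac i2+\frac{(i'-i+\frac12)^2}4=\frac{i'}2+\frac{(i'-i-\frac12)^2}4 .
\]
For $i\notin\{j-1,j\}$ it follows that
\[
\kappa(\{j-1\})<\kappa(\{j\})<\kappa(\{j-1,j\})<\kappa(\{i,j\})\leq\kappa(\{i,j-1,j\}).
\]
Choose $\eps$ small and then $\delta$ small. We obtain all required inequalities between sets of the form $\hat\tau\cup y_J$. The others involve deleting a point of $\hat\tau$, deleting the only point $y_j$, or adding a point of $\hat A$. These are strict already at $\delta=0$, because $\hat\tau\cup\{0\}$ is critical.
\end{proof}

A circumradius does not notice a point that slides along the circumsphere. We therefore need families in which each point lies on enough spheres. Given a family $\sT$ of $k$-element sets, call $b\in\tau$ \emph{replaceable} if $\tau\cap\tau'=\tau\setminus\{b\}$ for some $\tau'\in\sT$.

\begin{lemma}\label{lem block}
For every $k\geq2$ there are a finite set $A\subset\R^{k-1}$ and a family $\sT$ of critical $k$-element subsets with the following properties.
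\begin{enumerate}
\item In some member of $\sT$ all points are replaceable.
\item Each $a\in A$ lies in some $\tau\in\sT$ such that at most one point of $\tau\setminus\{a\}$ is not replaceable.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=2$ take the consecutive pairs in $\{0,1,2,3\}$. For $k=3$ take the unit triangles in a regular hexagon of side $2$. To pass from $k$ to $k+2$, apply Lemma \ref{lem join} with $L=3$ and take the sets $\tau\cup\{y_{j-1},y_j\}$. Let $\tau_0$ be as in (1). Then $\tau_0\cup\{y_1,y_2\}$ satisfies (1). For an old point, (2) follows by adding $\{y_1,y_2\}$ to its set. For $y_i$, add to $\tau_0$ a consecutive pair containing $y_i$.
\end{proof}

We call the labelled pair $(A,\sT)$ a \emph{block}. For $k=1$ a block is a single point. Below, a dot denotes the derivative along an infinitesimal motion.

\begin{lemma}\label{lem pin}
Let $k\leq d-1$, and place the points of a block in general position in $\R^d$. For a generic set $Y$ of at least $d|A|$ points the following holds. If an infinitesimal motion fixes $Y$ and preserves $r(\tau\cup\{y\})$ for all $\tau\in\sT$ and $y\in Y$, then it fixes $A$.
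\end{lemma}

\begin{proof}
It suffices to prove the conclusion when $y$ ranges over all points outside the flats $\aff\tau$. Indeed, $d|A|$ of the resulting linear equations then have full rank, and full rank is a Zariski open condition on $Y$. For $k=1$ the conclusion is clear, so let $k\geq2$.

Fix $\tau$, with circumcenter $z$ and radius $r>0$. Put $\pi(y)=|y-z|^2-r^2$ and $h(y)=\dist(y,\aff\tau)^2$. Then $r(\tau\cup\{y\})^2=r^2+\pi(y)^2/(4h(y))$. Our hypothesis gives the polynomial identity
\[
8r\dot r\,h^2+2\pi\dot\pi h-\pi^2\dot h=0
\]
in $y$. Evaluating on the sphere $\{\pi=0\}$ yields $\dot r=0$, so that $2\dot\pi h=\pi\dot h$. The affine function $\dot\pi$ thus vanishes on a sphere. Hence $\dot\pi=0$ and $\dot h=0$. For $a\in\tau$, differentiate the identities $\pi(a)=0$ and $\nabla h(a)=0$. We find that $\dot a$ is orthogonal to $a-z$ and parallel to $\aff\tau$.

Given $a$, choose $\tau$ as in Lemma \ref{lem block}(2). If $b\neq a$ is replaceable by means of $\tau'$, then $\dot a$ is parallel to $\aff\tau\cap\aff\tau'=\aff(\tau\setminus\{b\})$. So $\dot a$ is a multiple of $a-b_0$ for some $b_0\in\tau\setminus\{a\}$. Since $\langle a-z,a-b_0\rangle=|a-b_0|^2/2\neq0$, we get $\dot a=0$.
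\end{proof}

\begin{proof}[Proof of Theorem \ref{thm dimension} for $d\geq3$]
Let $(A,\sT)$ be a block and put $q=d|A|+1$. Put $d+\binom q2$ copies of the block far apart in $\R^{d-2}$, so that their distinguished subsets remain critical. Apply Lemma \ref{lem join} to their union. Then Lemma \ref{lem rank} applies to the family $\sH$ of all sets
\[
\tau\cup\{y_j\},\qquad\tau\cup\{y_{j-1},y_j\}\qquad(1\leq j\leq L),
\]
where $\tau$ belongs to one of the blocks. We construct a suitable placement $P^*$ for every large $L$. This covers all large $n$.

Call $d$ of the blocks \emph{main}. Place them, a set $Y$ of $q$ points, and $y_0$ generically. In addition to Lemma \ref{lem pin}, we may assume that for every $y\in Y$, with $\tau$ ranging over the main blocks,
\begin{itemize}
\item[(a)] the gradients in $y$ of the functions $r(\tau\cup\{y\})$ span $\R^d$;
\item[(b)] the gradients in $y_0$ of the functions $r(\tau\cup\{y_0,y\})$ span $\R^d$.
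\end{itemize}
These conditions are Zariski open. To see that each is nonempty, take one $\tau$ in each main block and make the simplices in question regular. The blocks can be moved independently. In (a), rotate them around $y$. In (b), rotate them around the line $y_0y$, noting that by \eqref{eq row} the gradient is neither parallel nor orthogonal to this line.

Assign the other blocks to the pairs $\{y,y'\}\subset Y$. In the block of $\{y,y'\}$, place one set $\tau_{yy'}$ on the sphere with diameter $yy'$, in such a way that $\tau_{yy'}\cup\{y,y'\}$ is affinely independent. This is possible since $k+2\leq d+1$. Complete the block in general position. Finally, let the sequence $y_1,y_2,\dots$ first run through points of $Y$, with repetitions, until every pair has occurred consecutively. Let its remaining terms, of which we require at least $q$, form a generic set $Y'$. Then (a) holds on $Y'$ as well, and Lemma \ref{lem pin} applies to $Y'$ and every block.

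Consider an infinitesimal motion of $P^*$ that preserves the radii of the affinely independent members of $\sH$. By (a), two labels $y_i,y_j$ placed at the same point of $Y$ have the same velocity. The circumcenter of $\tau_{yy'}\cup\{y,y'\}$ is the midpoint of $y$ and $y'$. So \eqref{eq row} shows that $|y-y'|$ is preserved. As $Y$ affinely spans $\R^d$, we can subtract an infinitesimal isometry and assume that $Y$ is fixed. Now Lemma \ref{lem pin} fixes the main blocks. Conditions (a) and (b) then fix $Y'$ and $y_0$, and Lemma \ref{lem pin} fixes the other blocks. The rank at $P^*$ is therefore $nd-\binom{d+1}2$.
\end{proof}

\section{LLN and CLT away from the critical type}\label{sec away}

We begin with two standard tools, in the form in which we need them.

\begin{lemma}\label{lem chain}
Let $Y=\sum_{j\geq0}\Delta_j$, where the random vector $\Delta_j$ takes at most $m_j$ values, all of norm at most $a_j$, and $\sum a_j<\infty$. Then
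\[
\sqrt N\,\E\norm{S_N(Y)}\leq2\sum_ja_j\,t_V(\min(N,m_j)).
\]
If $\sum a_jt_V(m_j)<\infty$, then $Y$ satisfies the CLT.
\end{lemma}

\begin{proof}
By symmetrization, $N\E\norm{S_N(\Delta_j)}\leq2\E\norm{\sum_{i\leq N}\eps_i\Delta_{j,i}}$ for independent copies $\Delta_{j,i}$. Condition on these copies and collect equal values. The sum becomes $\sum_vZ_vv$, with at most $\min(N,m_j)$ terms. The $Z_v$ are independent and symmetric, and $\E\sum Z_v^2=N$. Conditioning on the $|Z_v|$ gives the bound.

Apply the bound to the tails of the series. Under the last hypothesis, $\sqrt NS_N(Y)$ is approximated in mean, uniformly in $N$, by tight sequences in finite dimensional subspaces. So it is tight, and the scalar CLT identifies its limit.
\end{proof}

\begin{lemma}\label{lem gauss}
Suppose that a bounded random vector $Y$ in $V$ satisfies the CLT. Then there is $C_Y<\infty$ with the following property. If $\Lambda:V\to V'$ is a linear contraction, and $G$ is a centered Gaussian vector in $V'$ with $\E\varphi(G)^2\leq\E\varphi(\Lambda Y)^2$ for all continuous linear functionals $\varphi$, then $\E\norm G\leq C_Y$.
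\end{lemma}

\begin{proof}
Add $g\,\E Y$ to the limit in the CLT, where $g$ is an independent standard normal variable. This gives a centered Gaussian vector $\Gamma$ with $\E\varphi(\Gamma)^2=\E\varphi(Y)^2$ for all $\varphi$. By Anderson's inequality, the expected norm of a centered Gaussian vector is monotone in its covariance \cite[Section 3.3]{LT91}. So we may take $C_Y=\E\norm\Gamma$.
\end{proof}

We will use this together with the inequality $\E\norm{\sum g_iv_i}\geq\sqrt{2/\pi}\,\E\norm{\sum\eps_iv_i}$ for independent standard normal $g_i$. Call a random point $\xi\in Q$ \emph{spread out} if its law dominates a positive multiple of Lebesgue measure on $Q$. Note that
\[
\frac1{p_D}=\frac12+\frac1D .
\]

\begin{proposition}\label{prop away}
Let $\xi$ be a random point of $Q$.
\begin{enumerate}
\item Let $V$ have type $p$ and let $F:Q\to V$ be Lipschitz. If $p>p_D$, then $F(\xi)$ satisfies the CLT. If $p<p_D$, then $\E\norm{S_N(F(\xi))}\leq C\Lip(F)N^{1/p-1-1/D}$.
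\item Let $\xi$ be spread out and $1\leq p<p_D$. For every $N$ there is a $1$-Lipschitz $F:Q\to\ell_p$ with $\E\norm{S_N(F(\xi))}\geq cN^{1/p-1-1/D}$, where $c$ does not depend on $N$.
\item Let $\xi$ be spread out, let $D\geq3$, and suppose that $V$ does not have type $p_D$. Then $F(\xi)$ fails the CLT for some Lipschitz $F:Q\to V$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), let $\xi_j$ be the center of the dyadic cube of side $2^{-j}$ containing $\xi$. Subtracting a constant, we may assume $F(\xi_0)=0$. Apply Lemma \ref{lem chain} to $\Delta_j=F(\xi_j)-F(\xi_{j-1})$, with $a_j=C\Lip(F)2^{-j}$ and $m_j=2^{jD}$. H\"older's inequality gives $t_V(m)\leq Cm^{1/p-1/2}$. Both claims follow by summing geometric series.

For (2), divide $Q$ into $m$ equal cubes $I$, where $4N\leq m\leq2^{D+2}N$. Let $F$ have the coordinates $\dist(\cdot,\R^D\setminus I)$. At least half of the open cubes have probability at most $2/m$. Each of those is missed by all $N$ copies of $\xi$ with probability at least $1/2$. If $I$ is missed, the corresponding coordinate of $S_N=S_N(F(\xi))$ has modulus at least $cm^{-1-1/D}$. Hence $\E\norm{S_N}_1\geq cm^{-1/D}$. Finally, $\norm{S_N}_p\geq m^{1/p-1}\norm{S_N}_1$.

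For (3), put $p=p_D$. For each $j\geq1$ choose a finite family of nonzero vectors with $\sum\norm{v_i}^p\leq2^{-D-j}$ and $\E\norm{\sum\eps_iv_i}\geq j$. To the vectors of all these families assign dyadic cubes $I_i\subset Q$ with disjoint interiors and $\norm{v_i}^p\leq|I_i|\leq2^D\norm{v_i}^p$. The volumes add up to at most $1$, so the cubes can be placed in decreasing order of size. The map
\[
F(x)=\sum_i|I_i|^{-1/p}\dist(x,\R^D\setminus I_i)\,v_i
\]
is $1$-Lipschitz. Because $1/p=1/2+1/D$, we have $|I_i|^{-1/2}\int_{I_i}F=c\,v_i$ with $c$ depending only on $D$. By Bessel's inequality,
\[
c^2\sum_i\varphi(v_i)^2\leq\int_Q\varphi(F)^2\leq C\,\E\varphi(F(\xi))^2 .
\]
If $F(\xi)$ satisfied the CLT, Lemma \ref{lem gauss} would bound $\E\norm{\sum g_iv_i}$ uniformly over our families. This contradicts their choice.
\end{proof}

These statements pass to barcodes as follows. The map $\Phi$ of Proposition \ref{prop cube} has a Borel right inverse on its image, given by the lexicographically least preimage. Hence
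\begin{equation}\label{eq transfer}
T(\beta_k(P))=(T\circ\Phi)(\xi)
\end{equation}
for some random point $\xi\in Q$. Conversely, $\Psi(\beta_k(P))$ is spread out for uniform $P$, and a Lipschitz map $F$ on $Q$ gives the Lipschitz map $T=F\circ\Psi$ on $\BC$. From (1) and (2) we obtain the rate in the LLN.

\begin{theorem}\label{thm rate}
Let $D=D(n,d,k)$ and $1\leq p<p_D$. If $V$ has type $p$ and $P$ is a random $n$-tuple in a bounded subset of $\R^d$, then
\[
\sup_{\Lip(T)\leq1}\E\norm{S_N(T(\beta_k(P)))}\leq CN^{1/p-1-1/D}.
\]
For $V=\ell_p$ and $P$ uniform in $([0,1]^d)^n$, the supremum is at least $cN^{1/p-1-1/D}$. The constants do not depend on $N$.\qed
\end{theorem}

\begin{example}
The degree $1$ barcode of a finite subset of the unit circle is empty or consists of one bar $[x,1)$, see \cite[Section 5]{KLL19}. These barcodes form a Lipschitz curve. By Proposition \ref{prop away}(1) with $D=1$, the CLT holds for them in every separable Banach space, for all Lipschitz $T$ and all $n$.
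\end{example}

\section{The critical type}\label{sec critical}

Until Theorem \ref{thm main} we assume that $D\geq2$ and $p=p_D\in[1,2)$. All scales now contribute equally to the series in Lemma \ref{lem chain}, so it diverges. The outcome depends on more than the type of $V$.

\subsection{The spaces \texorpdfstring{$L_p$}{Lp}}
The exponent $p$ is the one for which $W^{1,p}(Q)$ embeds critically in $L_2(Q)$. The law of $\xi$ may be singular, so we need a version of this embedding for arbitrary measures.

\begin{lemma}\label{lem sobolev}
For every probability measure $\mu$ on $Q$ there is a weight $w\geq0$ with $\int_Qw^p\,dx\leq C$ such that
\[
\norm{f-m_f}_{L_2(\mu)}\leq C\norm{w\nabla f}_{L_p(Q)}
\]
for all Lipschitz $f:Q\to\R$. Here $m_f$ is a median of $f$ for Lebesgue measure, and $C$ depends only on $D$.
\end{lemma}

\begin{proof}
For a finite measure $\nu$ put
\[
M\nu(x)=\sup_{s>0}s^{-D}\nu(B_s(x)),\qquad R\nu(x)=\int|x-y|^{1-D}d\nu(y).
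\]
Fix $\eta$ with $1/2<\eta<1/p$ and let $w=(M\mu)^\eta$. The maximal inequality $|\{M\nu>t\}|\leq C\norm\nu/t$ gives $\int_Qw^p\leq C$. Moreover $w\geq c$ on $Q$.

Let $\nu$ be the restriction of $\mu$ to a Borel set. With $1/p'=1/2-1/D$, we claim that
\begin{equation}\label{eq potential}
\norm{w^{-1}R\nu}_{L_{p'}(Q)}\leq C\norm\nu^{1/2}.
\end{equation}
Put $u=M\nu$. Splitting the integral at radius $s$ gives $R\nu\leq C(su+s^{1-D}\norm\nu)$. Optimizing in $s$ gives Hedberg's bound $R\nu\leq C\norm\nu^{1/D}u^{1-1/D}$. Since $w\geq c\max(1,u)^\eta$, we obtain
\[
w^{-1}R\nu\leq C\norm\nu^{1/D}\,u^{1/p'}\,\frac{u^{1/2}}{\max(1,u)^\eta}
\]
almost everywhere on $Q$. For $D=2$ this proves \eqref{eq potential}. For $D\geq3$, apply the maximal inequality to the sets $\{2^j<u\leq2^{j+1}\}$:
\[
\int_Qu\Big(\frac{u^{1/2}}{\max(1,u)^\eta}\Big)^{p'}\leq C\norm\nu\sum_{j\in\Z}\Big(\frac{2^{j/2}}{\max(1,2^j)^\eta}\Big)^{p'}\leq C\norm\nu .
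\]
As $1/D+1/p'=1/2$, the claim follows.

We finish by Maz'ya's truncation. Assume $m_f=0$, and put $f_j=\min((f-2^j)_+,2^j)$ for $j\in\Z$. This function vanishes on at least half of $Q$. Hence
\[
f_j(x)\leq C\int_Q|x-y|^{1-D}|\nabla f_j(y)|\,dy
\]
almost everywhere, by \cite[Lemma 7.16]{GT01}. Both sides are continuous, so this holds everywhere on $Q$. Integrate it against $\mu$ over $E_j=\{f\geq2^{j+1}\}$. Fubini's theorem, H\"older's inequality, and \eqref{eq potential} give $2^j\mu(E_j)\leq C\norm{w\nabla f_j}_p\,\mu(E_j)^{1/2}$. The gradients $\nabla f_j$ are restrictions of $\nabla f$ to disjoint sets, and $p\leq2$. Therefore
\[
\int f_+^2\,d\mu\leq C\sum_j4^j\mu(E_j)\leq C\sum_j\norm{w\nabla f_j}_p^2\leq C\norm{w\nabla f}_p^2 .
\]
The same argument applies to $-f$.
\end{proof}

\begin{proposition}\label{prop Lp}
Let $V$ be $\ell_p$ or $L_p[0,1]$, with $p=p_D$. Then $F(\xi)$ satisfies the CLT for every Lipschitz $F:Q\to V$ and every random point $\xi\in Q$.
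\end{proposition}

\begin{proof}
We use the classical criterion \cite[Section 10.2]{LT91}: for $1\leq p\leq2$, a bounded random vector $Y$ in $L_p$ satisfies the CLT if and only if
\begin{equation}\label{eq criterion}
\int\big(\E\,Y(s)^2\big)^{p/2}ds<\infty .
\end{equation}
For $\ell_p$ the integral is a sum. First let $F=(F_s)$ take values in a finite dimensional $\ell_p$ space. Almost everywhere,
\[
\sum_s|\nabla F_s|^p\leq\sum_{i=1}^D\norm{\partial_iF}^p\leq D\Lip(F)^p.
\]
Also $|m_{F_s}|^p\leq2\int_Q|F_s|^p$. Applying Lemma \ref{lem sobolev} to each coordinate, with $\mu$ the law of $\xi$, we get
\[
\sum_s\big(\E F_s(\xi)^2\big)^{p/2}\leq C\big(\Lip(F)^p+\sup\norm F^p\big).
\]
The constant does not depend on the number of coordinates, which proves \eqref{eq criterion} for $\ell_p$. For $L_p[0,1]$, compose $F$ with the dyadic conditional expectations. These are contractions onto isometric copies of finite dimensional $\ell_p$ spaces. Martingale convergence and Fatou's lemma then give \eqref{eq criterion}.
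\end{proof}

\subsection{A space of the same type in which the CLT fails}
We superpose bumps on $L$ scales. We measure them in a norm that interpolates between a Euclidean norm and the largest norm for which the superposition is $1$-Lipschitz.

\begin{proposition}\label{prop bad}
There are a separable Banach space $V$ of type $p_D$ and a Lipschitz map $F:Q\to V$ such that $F(\xi)$ fails the CLT for every spread out $\xi$.
\end{proposition}

\begin{proof}
Put $\theta=1-2/D$, so that $1/p=(1-\theta)/1+\theta/2$. No constant below depends on $L$.

\emph{The spaces.} Fix a nonzero real $\psi\in C_c^\infty((0,1)^D)$. Let $I$ range over the dyadic cubes of the first $L$ generations, and let $\psi_I$ be $\psi$ transplanted to $I$. Put
\[
F_L(x)=\big(\ell(I)\psi_I(x)\big)_I,\qquad\phi_I=\nabla\big(\ell(I)\psi_I\big).
\]
The field $\phi_I$ is supported in $I$ and has mean zero. It satisfies $|\phi_I|\leq C$ and $\Lip(\phi_I)\leq C/\ell(I)$. For $f\in L_1(Q;\C^D)$ let $Af=(\int f\cdot\phi_I)_I$, and let $E$ be the finite dimensional range of $A$. Let $E_0$ be $E$ with the quotient norm $\inf\{\norm f_{L_1}:Af=v\}$, and let $E_1$ be $E$ with the Euclidean norm. Let $V_L=[E_0,E_1]_\theta$ be the complex interpolation space, regarded as a real space. For $D=2$ we mean $V_L=E_0$.

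The map $(v_i)\mapsto\sum\eps_iv_i$ is a contraction from $\ell_1(E_0)$ to $L_1(E_0)$ and from $\ell_2(E_1)$ to $L_2(E_1)$. By interpolation of vector valued Lebesgue spaces \cite[Theorems 4.1.2 and 5.1.2]{BL76}, it is a contraction from $\ell_p(V_L)$ to $L_p(V_L)$. That is,
\begin{equation}\label{eq type}
\E\Big\lVert\sum\eps_iv_i\Big\rVert_{V_L}^p\leq\sum\norm{v_i}_{V_L}^p .
\end{equation}

Letting $f$ concentrate at a point shows that each derivative of $F_L$ in a unit direction lies in the unit ball of $E_0$. Its Euclidean norm is at most $C\sqrt L$. Since $F_L(0)=0$, the map $F_L$ takes values in $E$. The inequality $\norm v_{V_L}\leq\norm v_{E_0}^{1-\theta}\norm v_{E_1}^\theta$ gives
\begin{equation}\label{eq lip}
\Lip(F_L:Q\to V_L)\leq CL^{\theta/2}.
\end{equation}

\emph{A lower bound for the norm.} For $0\leq t\leq1$ and $v\in E$ consider the square function
\[
\Sigma_tv(x)=\Big(\sum_{I\ni x}|I|^{t-2}|v_I|^2\Big)^{1/2}.
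\]
We claim that
\begin{equation}\label{eq square}
\int_Q(\Sigma_\theta v)^{1/2}dx\leq C\norm v_{V_L}^{1/2}.
\end{equation}
The analogous inequality for $\Sigma_1$ and $E_1$ holds because $\norm{\Sigma_1v}_{L_2}=\norm v_{E_1}$. For $\Sigma_0$ and $E_0$ it suffices to show that $f\mapsto\Sigma_0Af$ has weak type $(1,1)$. This is the usual Calder\'on--Zygmund argument. If $f$ has mean zero and is supported in a dyadic cube $J\subset I$, then
\begin{equation}\label{eq cancel}
\Big|\int f\cdot\phi_I\Big|\leq C\,\frac{\ell(J)}{\ell(I)}\,\norm f_{L_1}.
\end{equation}
Apply this to pairs of the fields $\phi_I$, with $f$ the one on the smaller cube. We get $\sum_J|\int\phi_I\cdot\phi_J|\leq C|I|$. By Schur's test with the weights $|I|^{1/2}$, the Gram matrix of the fields $|I|^{-1/2}\phi_I$ has bounded norm. Thus
\[
\norm{\Sigma_0Af}_{L_2}^2=\sum_I|I|^{-1}\Big|\int f\cdot\phi_I\Big|^2\leq C\norm f_{L_2}^2
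\]
for all $f\in L_2$. If $f$ has mean zero and is supported in a dyadic cube $J$, then \eqref{eq cancel} also gives
\[
\int_{Q\setminus J}\Sigma_0Af\leq\sum_{I\supsetneq J}\Big|\int f\cdot\phi_I\Big|\leq C\norm f_{L_1}.
\]
These two estimates and the dyadic Calder\'on--Zygmund decomposition give the weak type.

This proves \eqref{eq square} for $\theta=0$. For $\theta>0$, let $v(\zeta)$ be a bounded continuous $E$-valued function on the strip $0\leq\operatorname{Re}\zeta\leq1$, holomorphic inside. Suppose that $\norm{v(\zeta)}_{E_j}\leq1$ on the line $\operatorname{Re}\zeta=j$, for $j=0,1$. The function
\[
\zeta\longmapsto\int_Q\big(\Sigma_{\operatorname{Re}\zeta}\,v(\zeta)\big)^{1/2}dx=\int_Q\Big\lVert\big(|I|^{\zeta/2-1}v_I(\zeta)\big)_{I\ni x}\Big\rVert_2^{1/2}dx
\]
is bounded and continuous. It is subharmonic, as is every positive power of the Euclidean norm of a holomorphic map. It is at most $C$ on the boundary, hence also at $\theta$. By the definition of the interpolation norm, \eqref{eq square} follows.

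\emph{The Gaussian vectors.} Let $G_L$ be the centered Gaussian vector in $V_L$ with $\E\varphi(G_L)^2=\int_Q\varphi(F_L)^2$ for all real functionals $\varphi$. Its $I$-th coordinate has variance $c\,\ell(I)^2|I|=c|I|^{2-\theta}$. So for almost every $x$, the quantity $\Sigma_\theta G_L(x)^2$ is a sum of $L$ squares of centered normal variables $Z_j$ of variance $c$. They may be dependent, but concavity gives $(L^{-1}\sum Z_j^2)^{1/4}\geq L^{-1}\sum|Z_j|^{1/2}$. With \eqref{eq square} and Jensen's inequality we conclude that
\[
\E\norm{G_L}_{V_L}\geq c\sqrt L .
\]
This exceeds the bound \eqref{eq lip} by a factor of order $L^{(1-\theta)/2}=L^{1/D}$.

Finally put $L_j=4^{Dj}$, and let $V$ be the $\ell_p$-sum of the spaces $V_{L_j}$. It has type $p$ by \eqref{eq type}. The map $F=(2^{-j}L_j^{-\theta/2}F_{L_j})_{j\geq1}$ is Lipschitz by \eqref{eq lip}. If $F(\xi)$ satisfied the CLT, then Lemma \ref{lem gauss}, applied to the coordinate projections, would bound the numbers
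\[
2^{-j}L_j^{-\theta/2}\,\E\norm{G_{L_j}}\geq c\,2^j .
\]
This is impossible.
\end{proof}

\begin{theorem}\label{thm main}
Suppose that $D=D(n,d,k)\geq1$.
\begin{enumerate}
\item A separable space of type $p>p_D$ is $(n,d,k)$-admissible.
\item If $D\geq2$, every $(n,d,k)$-admissible space has type $p_D$.
\item For $1\leq p<\infty$, the spaces $\ell_p$ and $L_p[0,1]$ are $(n,d,k)$-admissible if and only if $p\geq p_D$.
\item If $D\geq2$, some separable space of type $p_D$ is not $(n,d,k)$-admissible.
\end{enumerate}
In all counterexamples, $P$ consists of $n$ independent uniform points of $[0,1]^d$.
\end{theorem}

\begin{proof}
We transfer positive statements by \eqref{eq transfer}, and counterexamples by $T=F\circ\Psi$. Parts (1) and (2) follow from Proposition \ref{prop away}, where (2) is trivial for $D=2$. They imply (3) for $p\neq p_D$. Proposition \ref{prop Lp} settles $p=p_D$. Part (4) is Proposition \ref{prop bad}.
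\end{proof}

\section{Barcodes of random compact sets}\label{sec compact}

Here the counterexamples come from large separated sets of barcodes.

\begin{lemma}\label{lem bumps}
Let $B_1,B_2,\dots$ be finite subsets of $\BC$, and let $0<\delta_j\leq1$. Suppose that the open balls of radius $\delta_j$ around the points of $B_j$, taken over all $j$, are pairwise disjoint. Suppose also that $\delta_jt_V(|B_j|)\geq2^j$ for all $j$. Then there are a bounded Lipschitz map $T:\BC\to V$ and a random element $X$ of $\bigcup B_j$ such that $T(X)$ fails the CLT.
\end{lemma}

\begin{proof}
Choose vectors $v_b$, $b\in B_j$, with $\sum\norm{v_b}^2=1$ and $\E\norm{\sum\eps_bv_b}\geq t_V(|B_j|)/2$. Discard those that vanish. Let $X=b$ with probability $2^{-j}\norm{v_b}^2$. On the ball around $b$ put $T=(\delta_j-d_\infty(\cdot,b))\,v_b/\norm{v_b}$, and put $T=0$ outside the balls. Then $T$ is $2$-Lipschitz. The Gaussian vectors $G_j=2^{-j/2}\delta_j\sum_{b\in B_j}g_bv_b$ satisfy $\E\varphi(G_j)^2\leq\E\varphi(T(X))^2$ and $\E\norm{G_j}\geq c\,2^{j/2}$. Lemma \ref{lem gauss} gives the claim.
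\end{proof}

\begin{theorem}\label{thm hilbert}
Let $k\geq0$, and suppose that $V$ does not have type $2$. There are a compact set $K_0\subset\ell_2$, a random finite set $K\subset K_0$, and a Lipschitz map $T:\BC\to V$ such that $T(\beta_k(K))$ fails the CLT.
\end{theorem}

\begin{proof}
Let $(e_i)$ be the standard basis. The \v{C}ech filtration of $\{se_1,\dots,se_m\}$ adds one full skeleton at a time. So its degree $k$ barcode consists of $\binom{m-1}{k+1}$ copies of one bar. This bar does not depend on $m$, and its length is $sl_k$ with $0<l_k<1$. For $m\geq k+2$ these barcodes are at distance $sl_k/2$ from each other and from the empty barcode.

Put $s_j=4^{-j}$ and $\delta_j=s_jl_k/4$. Since $t_V$ is unbounded, there is $m_j$ with $\delta_jt_V(m_j)\geq2^j$. Let $B_j$ consist of the barcodes above with $s=s_j$ and $k+2\leq m\leq k+1+m_j$. The balls belonging to $B_j$ are disjoint, and their points have distance between $\delta_j$ and $3\delta_j$ from the empty barcode. So Lemma \ref{lem bumps} applies. All our clouds lie in the compact set $K_0=\{0\}\cup\{s_je_i:j\geq1,\ i\leq k+1+m_j\}$.
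\end{proof}

For the rest of this section let $\gamma_*=1+1/d$ if $k=0$, and $\gamma_*=1/2+1/d$ if $1\leq k\leq d-1$. We need an auxiliary count of the barcodes of subsets of a cube. Its proof combines the variance filtration of \cite{AMMW24}, a regularization in the manner of \cite{LL86}, and the counting of bars by triangulations from \cite{CSEHM10}.

\begin{lemma}\label{lem count}
\begin{enumerate}
\item For $0<\eps\leq1/2$, the degree $k$ barcodes of the compact subsets of $[0,1]^d$ can be covered by $\exp(C\eps^{-1/\gamma_*}\log^2(1/\eps))$ balls of radius $\eps$.
\item For every $m\geq1$ there are $2^{m^d}-1$ finite subsets of $[0,1]^d$ whose degree $k$ barcodes have mutual distances at least $cm^{-d\gamma_*}$, and distances between $c/m$ and $C/m$ from the empty barcode.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1) it suffices to consider finite sets $P$. We first show that for $0<s\leq1$ at most $Cs^{-d/2}$ bars $[x,y)$ satisfy $y^2-x^2>s$. For a probability measure $\nu$ on $P$ with mean $\bar\nu$, and for $a\in\{1,2\}$, put
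\[
H_a(z,\nu)=\Var(\nu)+a|z-\bar\nu|^2,\qquad u_a(z)=\min_\nu H_a(z,\nu).
\]
Here $z\in\R^d$ if $a=1$, and $z\in[0,1]^d$ if $a=2$. Note that $u_1=\dist(\cdot,P)^2$. The function $H_a$ is convex in each variable separately. So the compact semialgebraic set $\{H_a\leq t\}$ projects onto both $\{u_a\leq t\}$ and $\{\Var\leq t\}$ with convex fibers. By the Vietoris--Begle theorem these projections induce isomorphisms in homology, and they commute with inclusions. Hence $u_1$ and $u_2$ have the same barcode, whose bars are the intervals $[x^2,y^2)$.

The function $u_2(z)-2|z|^2$ is a minimum of affine functions, so it is concave. The function
\[
u_2(z)+2|z|^2=\min_\nu\Big(\int|v|^2d\nu(v)+|2z-\bar\nu|^2\Big)
\]
is convex, being a partial minimum of a jointly convex function. Therefore $u_2$ is within $2h^2$ of its linear interpolant on a triangulation of the cube of mesh $h$. We can choose one with $O(h^{-d})$ simplices. The interpolant has at most that many bars. By stability \cite{CSEH07}, $u_2$ has $O(h^{-d})$ bars longer than $4h^2$, as claimed.

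Now discard the bars of length at most $\eps$. At most $C\eps^{-d}$ bars remain, and we round their endpoints to a grid of mesh $\eps/2$. The bars with $y^2-x^2>s$ give at most $\exp(Cs^{-d/2}\log(1/\eps))$ possibilities. The others satisfy $\eps<y-x\leq s/y$. So they are rounded to a fixed set of at most $Cs\eps^{-2}\log(1/\eps)$ grid points, and of at most $C\sqrt s/\eps$ grid points if $k=0$. Each multiplicity is at most $C\eps^{-d}$. Claim (1) follows with $s=\eps^{4/(d+2)}$ if $k\geq1$, and with $s=\eps^{2/(d+1)}$ if $k=0$.

For (2), consider nearly regular simplices with $k+2$ vertices in a ball of radius $1/10$. Each has exactly one bar in degree $k$, from the largest radius of a facet to its own radius. If $k\geq1$ and the largest facet is unique, these endpoints have independent differentials by \eqref{eq row}. So the bars fill a square away from the diagonal. For $k=0$ their right endpoints fill an interval away from $0$. We can thus choose $m^d$ such simplices whose bars have length at least $c$ and are $cm^{-d/2}$-separated, respectively $cm^{-d}$-separated.

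Divide the cube into $m^d$ equal cells. Shrink the balls with their simplices by the factor $m$ and center one in each cell. For a nonempty set of cells, keep the simplices in these cells, and take just the center of every other cell. Different cells do not interact before time $0.4/m$. So the barcode consists of the selected bars, which end by time $0.1/m$, and of bars that end no earlier than $0.4/m$. This gives the mutual distances and the lower bound $c/m$. Each cloud is within Hausdorff distance $\sqrt d/m$ of the cube, whose barcode is empty. This gives the upper bound.
\end{proof}

\begin{theorem}\label{thm compact}
Let $0\leq k\leq d-1$.
\begin{enumerate}
\item If $t_V(m)=O((\log m)^\gamma)$ for some $\gamma<\gamma_*$, then $T(\beta_k(K))$ satisfies the CLT for every Lipschitz $T:\BC\to V$ and every random nonempty compact set $K\subset[0,1]^d$.
\item If $t_V(m)$ is not $O((\log m)^{\gamma_*})$, then the CLT fails for some Lipschitz $T:\BC\to V$ and some random finite set $K\subset[0,1]^d$.
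\end{enumerate}
\end{theorem}

\begin{proof}
For (1), let $X_j$ be a nearest center to $\beta_k(K)$ in the covering of Lemma \ref{lem count}(1) with $\eps=2^{-j}$. Then $T(X_j)-T(X_{j-1})$ has norm $O(2^{-j})$ and takes at most $\exp(C2^{j/\gamma_*}j^2)$ values. Since $\sum_j2^{-j}(2^{j/\gamma_*}j^2)^\gamma<\infty$, Lemma \ref{lem chain} applies.

For (2), the sequence $m^{-d\gamma_*}t_V(2^{m^d}-1)$ is unbounded, because $t_V$ is nondecreasing. Apply Lemma \ref{lem bumps} to the sets of Lemma \ref{lem count}(2) along a suitable rapidly increasing sequence $m_j$. Take for $\delta_j$ a small fixed multiple of $m_j^{-d\gamma_*}$. Balls belonging to different $j$ are then disjoint, as their distances from the empty barcode show.
\end{proof}

\begin{remark}
Every power $\gamma>0$ occurs. For large $j$ define $q_j\in[1,2]$ by $j^{1/q_j-1/2}=(\log j)^\gamma$, and let $V$ be the $\ell_2$-sum of the spaces $\ell_{q_j}^j$. Then $t_V(m)$ is comparable to $\sup_j\min(m,j)^{1/q_j-1/2}$, which equals $(\log m)^\gamma$ for large $m$. So part (1) covers spaces that do not have type $2$, and part (2) covers spaces that have every type $p<2$.
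\end{remark}

\section{Discussion}\label{sec discussion}

Our lower bounds concern the class of all Lipschitz maps, and a particular map may behave better. For instance, the $t$-th coordinate of the embedding in \cite[Theorem 7.1]{KLL19} has Lipschitz constant at most $t^{-2}$. By \eqref{eq criterion}, that embedding satisfies the CLT in $\ell_1$ itself for every bounded random barcode.

Three questions remain open. We have not computed $D(n,d,k)$ for small $n$ in positive degree, and our $n_0(d)$ is probably far from optimal for $d\geq3$. We do not have an intrinsic description of the admissible spaces among those whose best type is exactly $p_D$. Finally, Theorem \ref{thm compact} identifies the critical power of the logarithm, but does not decide what happens at that power.

\end{document}
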